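\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\refitem}{\par\smallskip\noindent\hangindent=0.75cm}
\allowdisplaybreaks[1]

\begin{document}

\title{Production-inventory games with a bounded horizon: how many coalition costs does a core-allocation need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guardiola, Meca and Puerto (2008) showed that the Owen point of a production-inventory situation is not determined by the associated game. We study how much of the game is needed to find an exact core-allocation when there are $n$ players and the horizon is known to be at most $T$. If two such situations give the same cost to all coalitions that omit at most $4T^{2}$ players, then the Owen point of each lies in the core of the other. The order $T^{2}$ is optimal among all rules that select from the core for every $n$. Moreover, the costs of $T^{(2+o(1))T}n$ coalitions, fixed in advance, suffice to find a core-allocation (running time is not counted). Every adaptive randomized procedure needs $T^{(1-o(1))T}$ coalition costs, already for some $n=2^{o(T)}$. Thus the best coefficient in a bound $f(T)\,n^{O(1)}$ is $f(T)=2^{\Theta (T\log T)}$. In contrast, for fixed $T\geq 4$, testing whether a given vector is in the core takes $\Omega (n^{\lfloor T/2\rfloor -1})$ coalition costs.

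\textbf{Key words:} production-inventory games -- Owen point -- core-allocations -- query complexity -- lower bounds

\textbf{2020 AMS Subject classification:} 91A12, 90B05, 68Q17
\end{abstract}

\section{Introduction}

This paper asks how much one has to know about a production-inventory game in order to share its cost in a stable way. In the model, due to Guardiola et al.\ (2009), each of $n$ firms must meet a demand in each of $T$ periods. A firm can produce on time, produce early and hold the goods, or produce late and backlog the demand, at unit costs of its own. A coalition serves the demands of all its members, and for each operation it pays the lowest unit cost found among them.

If the demands and unit costs are known, a core-allocation is at hand: every firm pays for its demand at the dual prices of the grand coalition. This allocation is the Owen point. Suppose instead that these data are not disclosed, and that one can only learn the total cost of coalitions. There are $2^{n}-1$ coalitions, and any of them may object to a proposal. We want to know which of their costs are needed, and how many.

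Computing the core from partial information has been studied for other classes of games. In a concave game $n$ coalition costs suffice, because marginal vectors are in the core (Shapley 1971). Balcan et al.\ (2015) and Balkanski et al.\ (2017) use the costs of random coalitions to obtain allocations to which most coalitions do not object. The latter also prove that polynomially many uniform samples cannot guarantee stability against all coalitions, even in monotone concave games. Bei et al.\ (2013) find core-allocations with a different kind of oracle, which checks a proposal and reports a violated constraint. Closest in spirit to our question is the work of Filmus et al.\ (2021), who maximize a set function from its values under the promise that it has a hidden representation as a maximum of few additive functions.

For production-inventory games (henceforth: PI-games), Guardiola et al.\ (2009) proved that the Owen point extends to a population monotonic allocation scheme in the sense of Sprumont (1990). Other core-allocations are studied in Guardiola et al.\ (2020). Our starting point is Guardiola et al.\ (2008), which characterizes the Owen point axiomatically and contains two results on the information behind it. Its Proposition 4.3 shows that, if no player is essential, the costs of $N$ and of the coalitions $N\setminus \{i\}$ determine the Owen point. Its Example 4.1 shows that in general even the whole game does not, as Gellekom et al.\ (2000) had found for the linear production games of Owen (1975).

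We determine how far the first result extends in spite of the second. Although the Owen point cannot be recovered, one can fit a situation with at most $T$ periods to part of the game and take the Owen point of the fitted situation. We prove that this gives a core-allocation of the true game as soon as the fit is exact on the coalitions that omit at most $4T^{2}$ players, or on a suitable list of $T^{(2+o(1))T}n$ coalitions. Our main construction is a family of PI-games showing that no method can improve the order $T^{2}$, or the order $T\log T$ of the exponent in a bound that is polynomial in $n$. The fitted game may well be wrong elsewhere: for fixed $T\geq 4$, identifying the game requires $\Omega (n^{\lfloor T/2\rfloor -1})$ coalition costs. We know of no earlier bounds of these kinds for PI-games.

Section \ref{preli} fixes the notation. Section \ref{large} deals with the coalitions that omit few players and contains the construction. Section \ref{query} bounds the number of coalition costs from above and below. Some open questions are collected at the end.

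\section{\label{preli}Preliminaries}

A cost game $(N,c)$ consists of a set $N=\{1,\ldots ,n\}$ of players and a function $c:2^{N}\rightarrow \mathbb{R}$ with $c(\varnothing )=0$. For $x\in \mathbb{R}^{N}$ we write $x_{S}=\sum_{i\in S}x_{i}$. The elements of
\begin{equation*}
Core(N,c)=\{x\in \mathbb{R}^{N}:x_{N}=c(N),\ x_{S}\leq c(S)\text{ for all }S\subseteq N\}
\end{equation*}
are the core-allocations. For $K\subseteq S$, the interval $[K,S]$ is the family of coalitions $R$ with $K\subseteq R\subseteq S$. The symbol $\mathbf{1}(\cdot )$ is $1$ if the enclosed condition holds and $0$ otherwise.

A PI-situation $(N,D,\Re )$ with horizon $T$ specifies, for each player $i$ and period $t=1,\ldots ,T$, a non-negative integer demand $d_{t}^{i}$ and non-negative unit costs $p_{t}^{i}$, $h_{t}^{i}$, $b_{t}^{i}$ of production, holding and backlogging. For a nonempty coalition $S$, let $p_{t}^{S}$, $h_{t}^{S}$, $b_{t}^{S}$ be the minima of these costs over $i\in S$. The price of period $t$ for $S$ is
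\begin{equation}
y_{t}(S)=\min \Big\{\min_{1\leq k\leq t}\Big(p_{k}^{S}+\sum_{r=k}^{t-1}h_{r}^{S}\Big),\ \min_{t<k\leq T}\Big(p_{k}^{S}+\sum_{r=t}^{k-1}b_{r}^{S}\Big)\Big\}.  \label{price}
\end{equation}
By Guardiola et al.\ (2009), the minimum cost at which $S$ can meet its demand is
\begin{equation}
c(S)=\sum_{i\in S}d^{i}\cdot y(S).  \label{game}
\end{equation}
This is the PI-game of the situation, and the reader may take (\ref{price}) and (\ref{game}) as its definition. We say that player $i$ pays $d^{i}\cdot y(S)$ in $S$. Clearly
\begin{equation}
y(R)\geq y(S)\quad \text{whenever }\varnothing \neq R\subseteq S.  \label{mono}
\end{equation}
Hence the Owen point $o$, given by $o_{i}=d^{i}\cdot y(N)$, is a core-allocation. We denote by $\Upsilon _{T}$ the set of PI-situations with at most $T$ periods and any number of players.

A \emph{query} asks for the exact value $c(S)$ of one coalition. A \emph{procedure} for $(n,T)$ knows $n$ and $T$, and has access through queries to the game of an unknown $n$-player situation in $\Upsilon _{T}$. It may be adaptive and randomized. It \emph{solves} a task with $Q$ queries if, on every such game, it makes at most $Q$ queries and answers correctly with probability at least $2/3$. Only queries are counted.

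\section{\label{large}Large coalitions and the Owen point}

In this section we show that the costs of the coalitions that omit $O(T^{2})$ players are enough to select a core-allocation, and that this order cannot be lowered.

We first note that few players are needed to support the prices of a coalition. This is the familiar notion of a basis in low-dimensional linear programming (see Clarkson 1995).

\begin{proposition}
\label{basis}For every situation in $\Upsilon _{T}$ and every nonempty coalition $S$ there is $K\subseteq S$ with $1\leq |K|\leq T$ such that $y(R)=y(S)$ for all $R\in \lbrack K,S]$.
\end{proposition}

\begin{proof}
Take a network with a source $0$ and a node for each period. Its arcs are $0\rightarrow t$, $t\rightarrow t+1$ and $t+1\rightarrow t$, with lengths $p_{t}^{S}$, $h_{t}^{S}$ and $b_{t}^{S}$. By (\ref{price}), $y_{t}(S)$ is the distance from $0$ to $t$. A shortest-path tree has at most $T$ arcs. For each of them, put in $K$ a member of $S$ whose unit cost equals the length of the arc. Then $y(K)\leq y(S)$, and (\ref{mono}) completes the proof.
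\end{proof}

We call such a set $K$ a \emph{basis} of $S$. From now on, when two situations on the same set of players are compared, the demands, prices, game and Owen point of the second carry a prime. We put
\begin{equation*}
\delta _{i}(S)=d^{i}\cdot y(S)-d^{\prime i}\cdot y^{\prime }(S)\qquad (i\in N,\ S\neq \varnothing ).
\end{equation*}
If $K$ is the union of a basis of $S$ in each situation, then $|K|\leq 2T$ and
\begin{equation}
c(R)-c^{\prime }(R)=\sum_{i\in R}\delta _{i}(S)\quad \text{for all }R\in \lbrack K,S].  \label{linear}
\end{equation}

The next result is the key to our upper bounds. Its last step is a triangular-matrix argument of the kind used for skew set-pair inequalities (Frankl 1982).

\begin{proposition}
\label{key}Consider two situations in $\Upsilon _{T}$ with player set $N$, and suppose that $o^{\prime }\notin Core(N,c)$. Then there are $K\subseteq S\subseteq N$ with
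\begin{equation}
1\leq |K|\leq 2T,\qquad |N\setminus S|\leq 2T(2T-1),  \label{sizes}
\end{equation}
such that (\ref{linear}) holds and $c-c^{\prime }$ is not identically zero on $[K,S]$.
\end{proposition}

\begin{proof}
If $c(N)\neq c^{\prime }(N)$, take $S=N$ and let $K$ be the union of a basis of $N$ in each situation. Otherwise there is a nonempty coalition $A$ with $c(A)<o_{A}^{\prime }$. For every $S\supseteq A$ we have $y(S)\leq y(A)$ and $y^{\prime }(S)\geq y^{\prime }(N)$, so
\begin{equation}
\sum_{i\in A}\delta _{i}(S)\leq c(A)-o_{A}^{\prime }<0.  \label{deficit}
\end{equation}

We build a decreasing sequence of coalitions containing $A$, starting from $S_{0}=N$. Given $S_{j}$, let $K_{j}$ be the union of a basis of $S_{j}$ in each situation. If $c-c^{\prime }$ is not identically zero on $[K_{j},S_{j}]$, we stop. Otherwise (\ref{linear}) gives
\begin{equation*}
\sum_{i\in S_{j}}\delta _{i}(S_{j})=0,\qquad \delta _{i}(S_{j})=0\ \text{ for all }i\in S_{j}\setminus K_{j}.
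\end{equation*}
Let $Z_{j}=\{i\in S_{j}\setminus A:\delta _{i}(S_{j})\neq 0\}$. By (\ref{deficit}), $Z_{j}$ is nonempty and $K_{j}$ meets $A$. As $Z_{j}\subseteq K_{j}\setminus A$, we get $|Z_{j}|\leq 2T-1$. Choose $i_{j}\in Z_{j}$ and put $S_{j+1}=S_{j}\setminus Z_{j}$.

Suppose that we stop at none of the steps $j=0,\ldots ,2T$, and consider the square matrix of order $2T+1$ with entries
\begin{equation*}
a_{jl}=\delta _{i_{l}}(S_{j})=\big(y(S_{j}),-y^{\prime }(S_{j})\big)\cdot \big(d^{i_{l}},d^{\prime i_{l}}\big).
\end{equation*}
These are inner products of vectors with at most $2T$ coordinates, so the matrix has rank at most $2T$. Its diagonal entries are nonzero. If $l>j$, then $i_{l}$ belongs to $S_{j}\setminus A$ but not to $Z_{j}$, and so $a_{jl}=0$. The matrix is therefore nonsingular, a contradiction. Hence we stop at some $j\leq 2T$, and $(K_{j},S_{j})$ is the required pair.
\end{proof}

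\begin{theorem}
\label{top}If the games of two situations in $\Upsilon _{T}$ with player set $N$ agree on all coalitions $S$ with $|N\setminus S|\leq 4T^{2}$, then the Owen point of each situation is in the core of the game of the other.
\end{theorem}

\begin{proof}
Suppose that $o^{\prime }\notin Core(N,c)$ and take $K$, $S$ from Proposition \ref{key}. The games agree on $S$ and on each $S\setminus \{i\}$, since $2T(2T-1)+1\leq 4T^{2}$. By (\ref{linear}), $\delta _{i}(S)=0$ for all $i\in S\setminus K$, and then $c-c^{\prime }$ vanishes on $[K,S]$. This contradicts the choice of $K$ and $S$. The other half follows by symmetry.
\end{proof}

We now construct the games used in the lower bounds. Fix positive integers $m$, $L$, $k$ and $n\geq mL+k+2$. Call players $1$ and $2$ \emph{special} and the others \emph{ordinary}. Put
\begin{equation*}
\lambda _{0}=0,\qquad \lambda _{g}=(m+1)^{g-1}\quad (g=1,\ldots ,L),\qquad C=m\lambda _{L},
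\end{equation*}
and define
\begin{equation*}
c_{0}(S)=\left\{
\begin{array}{ll}
C & \text{if }S\cap \{1,2\}\neq \varnothing , \\
\lambda _{L}|S| & \text{otherwise.}
\end{array}
\right.
\end{equation*}
For disjoint sets $X$, $Y$ of ordinary players with $|X|=k$ and $|Y|=mL$, let
\begin{equation}
c_{X,Y}(S)=c_{0}(S)-\mathbf{1}\big(S\cap \{1,2\}\neq \varnothing ,\ X\subseteq S,\ S\cap Y=\varnothing \big).  \label{hidden}
\end{equation}
Thus a discount of one unit appears only when all the $mL$ members of $Y$ are absent. The point of the following result is that hiding these $mL$ players takes only $O(m+L)$ periods.

\begin{proposition}
\label{construction}The games $c_{0}$ and $c_{X,Y}$ arise from PI-situations with at most $2m+4L+k+3$ periods. Every $x\in Core(N,c_{X,Y})$ satisfies
\begin{equation}
x\geq 0,\qquad x_{N}=C,\qquad x_{Y}\geq 1.  \label{forced}
\end{equation}
\end{proposition}

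\begin{proof}
Conditions (\ref{forced}) follow from $c_{X,Y}(N)=C$, $c_{X,Y}(N\setminus \{i\})\leq C$ for all $i$, and $c_{X,Y}(N\setminus Y)=C-1$.

As in Proposition 3.1 of Guardiola et al.\ (2008), we place several blocks of periods one after another and separate them by prohibitive costs. Every unspecified unit cost equals a sufficiently large number $\omega $, and every unspecified demand is zero. A cost specified without naming players applies to all of them. Periods are numbered within each block. In particular, nothing is backlogged or carried from one block to the next.

For $c_{0}$, three blocks of one period suffice. In the first, player $1$ demands $C$ and production costs $1$. In the second, player $2$ demands $C$, and production costs $0$ for player $1$ and $1$ for the rest. In the third, each ordinary player demands $\lambda _{L}$, and production costs $0$ for special players and $1$ for the rest.

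For $c_{X,Y}$, label the members of $Y$ by the pairs $(g,j)$ with $1\leq g\leq L$ and $1\leq j\leq m$, and call $g$ the level of $(g,j)$. For $j=1,\ldots ,m$ put
\begin{equation*}
\sigma _{j}^{i}=\left\{
\begin{array}{ll}
g & \text{if }i=(g,j), \\
g-1 & \text{if }i=(g,j^{\prime })\text{ with }j^{\prime }\neq j, \\
0 & \text{if }i\notin Y,
\end{array}
\right. \qquad F(S)=\sum_{j=1}^{m}\max_{i\in S}\sigma _{j}^{i}.
\end{equation*}
If $S\cap Y=\varnothing $, then $F(S)=0$. If the highest level present in $S$ is $g$, and $S$ has $s$ members of that level, then $F(S)=m(g-1)+s$. Finally, let
\begin{equation*}
\mu _{l}=\lambda _{l}-\lambda _{l-1}>0,\qquad \theta _{l}=m(L-l+1)-1\geq 0\qquad (l=1,\ldots ,L).
\end{equation*}
The blocks are the following.

\begin{itemize}
\item[(a)] A block of $m+L$ periods. Production is free in period $1$. In period $j\leq m$ the holding cost of player $i$ is $L-\sigma _{j}^{i}$. In period $m+l$ production costs $\theta _{l}$ and player $1$ demands $\mu _{l}$. Holding is free in periods $m+1,\ldots ,m+L-1$. Since $\theta _{l}$ decreases with $l$, the price of period $m+l$ is $\min \{mL-F(S),\theta _{l}\}$.

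\item[(b)] A copy of (a) in which the demands belong to player $2$ and player $1$ produces for free in every period. The prices are those of (a) if $1\notin S$, and zero if $1\in S$.

\item[(c)] A block of $k+2$ periods. Production is free in period $1$. In period $j\leq k$ holding costs $0$ for the $j$th member of $X$ and for all members of $Y$, and $1$ for the rest. In period $k+1$ production costs $1$, holding is free, and player $1$ demands one unit. The price of this period is
\begin{equation*}
\varepsilon (S)=\mathbf{1}(S\cap Y=\varnothing ,\ X\nsubseteq S).
\end{equation*}
In period $k+2$ player $1$ produces for free and player $2$ demands one unit. Its price is $\varepsilon (S)$ if $1\notin S$, and zero if $1\in S$.

\item[(d)] For each level $g$, a block of two periods. In the first, production is free for the members of $Y$ of level above $g$, and holding is free for the special players. In the second, production costs $1$ and each player of level $g$ demands $\lambda _{g}$. The price of this period is $0$ if $S$ contains both a special player and a player of level above $g$, and $1$ otherwise.

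\item[(e)] One period in which production costs $0$ for special players and $1$ for the rest. Each player of level $g$ demands $\lambda _{L}-\lambda _{g}$, and each ordinary player outside $Y$ demands $\lambda _{L}$.
\end{itemize}

There are $2(m+L)+(k+2)+2L+1=2m+4L+k+3$ periods. If $S$ has no special player, each of its members pays $\lambda _{L}$, in agreement with (\ref{hidden}). Suppose that $S$ has a special player. By (a), (b) and (c), its special players pay together
\begin{equation}
\varepsilon (S)+\sum_{l=1}^{L}\mu _{l}\min \{mL-F(S),\theta _{l}\}=\varepsilon (S)+\Phi (mL)-\Phi (F(S)),  \label{special}
\end{equation}
where
\begin{equation*}
\Phi (z)=\sum_{l=1}^{L}\mu _{l}\max \{z-m(l-1)-1,\,0\}.
\end{equation*}
We have $\Phi (0)=0$. For $1\leq g\leq L$ and $1\leq s\leq m$,
\begin{eqnarray*}
\Phi (m(g-1)+s) &=&\sum_{l=1}^{g}\mu _{l}\big(m(g-l)+s-1\big) \\
&=&m\sum_{l=1}^{g-1}\lambda _{l}+(s-1)\lambda _{g}\ =\ s\lambda _{g}-1,
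\end{eqnarray*}
because $m(\lambda _{1}+\cdots +\lambda _{g-1})=\lambda _{g}-1$. In particular, $\Phi (mL)=C-1$.

If $S\cap Y=\varnothing $, the ordinary players pay nothing, and (\ref{special}) equals $C-\mathbf{1}(X\subseteq S)$. Otherwise, let $g$ be the highest level in $S$, with $s$ members. Then (\ref{special}) equals $C-s\lambda _{g}$. By (d) and (e), those $s$ players pay $\lambda _{g}$ each and the other ordinary players pay nothing, so the total is $C$. In both cases we obtain (\ref{hidden}).
\end{proof}

To state the main result of this section, let $\varphi $ be a solution rule on $\Upsilon _{T}$, that is, a map assigning a subset of $\mathbb{R}^{N}$ to each situation $(N,D,\Re )\in \Upsilon _{T}$. Consider the following properties.

\begin{itemize}
\item[(NE)] \textit{Nonemptiness}. The assigned set is never empty.

\item[(CS)] \textit{Core selection}. The assigned set is contained in the core.

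\item[(L$_{r}$)] \textit{Locality of radius }$r$. Two situations with player set $N$ are assigned the same set whenever their games agree on all $S$ with $|N\setminus S|\leq r$.
\end{itemize}

A local rule is game-theoretical, since it depends on the situation only through the game.

\begin{theorem}
\label{radius}For every $T$ there is a solution rule on $\Upsilon _{T}$ satisfying NE, CS and L$_{r}$ with $r=4T^{2}$. If $T\geq 12$ and $r<2\lfloor (T-4)/8\rfloor ^{2}$, no such rule exists. Hence the least possible radius is $\Theta (T^{2})$.
\end{theorem}

\begin{proof}
Assign to a situation with game $(N,c)$ the Owen points of all the situations in $\Upsilon _{T}$ with player set $N$ whose games agree with $c$ on the coalitions omitting at most $4T^{2}$ players. NE and locality are immediate, and CS is Theorem \ref{top}.

For the second claim take $L=\lfloor (T-4)/8\rfloor $, $m=2L$, $k=1$ and $n=CmL+3$. By Proposition \ref{construction}, all the games $c_{X,Y}$ arise from $\Upsilon _{T}$. Since $r<mL$, a coalition that omits at most $r$ players meets $Y$, so each of these games agrees with $c_{0}$ on it. A rule with the three properties would therefore give a vector $x$ that satisfies (\ref{forced}) for every choice of $Y$. Let $Y$ consist of the $mL$ ordinary players with the smallest $x_{i}$. Then $x_{Y}\leq CmL/(n-2)<1$, a contradiction.
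\end{proof}

\begin{remark}
\label{few}The quadratic order in Theorem \ref{top} is already necessary with $n=mL+3=O(T^{2})$ players. Indeed, the situation given for $c_{0}$ has Owen point $(C,0,\ldots ,0)$, which violates (\ref{forced}).
\end{remark}

\section{\label{query}Query complexity of the core}

This section addresses our second question, the number of coalition costs that are needed. Theorem \ref{top} involves $n^{O(T^{2})}$ coalitions. However, Proposition \ref{key} provides a whole interval on which the two games can be told apart, and random coalitions hit this interval with a probability that does not depend on $n$.

For $0<q\leq 1/2$, a $q$\emph{-random coalition} contains each player independently with probability $q$. Put
\begin{equation*}
\pi =\pi (q,T)=q^{2T+1}(1-q)^{2T(2T-1)}.
\end{equation*}
Since $(1-\frac{1}{2T})^{2T-1}\geq 1/e$, we have
\begin{equation}
1/\pi \leq 2T(2eT)^{2T}\quad \text{for }q=1/(2T).  \label{pi}
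\end{equation}

\begin{proposition}
\label{spot}Let $R$ be a $q$-random coalition.

\begin{itemize}
\item[(i)] Suppose that $K\subseteq S$ satisfy (\ref{sizes}) and that $z\in \mathbb{R}^{N}$ has $z_{U}\neq 0$ for some $U\in \lbrack K,S]$. Then, with probability at least $\pi $, both $R\in \lbrack K,S]$ and $z_{R}\neq 0$.

\item[(ii)] If two situations in $\Upsilon _{T}$ with player set $N$ satisfy $o^{\prime }\notin Core(N,c)$, then $c(R)\neq c^{\prime }(R)$ with probability at least $\pi $.
\end{itemize}
\end{proposition}

\begin{proof}
The event $R\in \lbrack K,S]$ has probability $q^{|K|}(1-q)^{|N\setminus S|}\geq \pi /q$. Condition on it. If $z_{i}=0$ for all $i\in S\setminus K$, then $z_{R}=z_{U}\neq 0$. Otherwise take $i\in S\setminus K$ with $z_{i}\neq 0$. Once $R\setminus \{i\}$ is fixed, at most one of the two choices for $i$ gives $z_{R}=0$, and each choice has probability at least $q$. This proves (i). Part (ii) follows from (i) and Proposition \ref{key}, with $z_{i}=\delta _{i}(S)$.
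\end{proof}

Part (ii) concerns one pair of situations. Next we treat all pairs at once. Call a family $\mathcal{F}$ of coalitions of $N$ \emph{decisive} if, whenever the games of two situations in $\Upsilon _{T}$ with player set $N$ agree on $\mathcal{F}$, the Owen point of each is in the core of the game of the other.

\begin{theorem}
\label{upper}A family of $\lceil 4n/\pi \rceil $ independent $q$-random coalitions is decisive with probability at least $1-(6/e^{2})^{n}>0$. Consequently, there is a deterministic non-adaptive procedure for $(n,T)$ that always finds a core-allocation with at most
\begin{equation*}
\big\lceil 8T(2eT)^{2T}\,n\big\rceil =T^{(2+o(1))T}\,n
\end{equation*}
queries.
\end{theorem}

\begin{proof}
Let $M=\lceil 4n/\pi \rceil $ and draw $R_{1},\ldots ,R_{M}$ in turn. Fix $K\subseteq S$ satisfying (\ref{sizes}). Let $V$ be the linear span of the incidence vectors of the coalitions in $[K,S]$. Let $W_{j}\subseteq V$ be the span of the incidence vectors of those among $R_{1},\ldots ,R_{j}$ that lie in $[K,S]$.

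If $W_{j}\neq V$, some vector $z$ is orthogonal to $W_{j}$ but not to $V$. By Proposition \ref{spot}(i), the next draw then increases the dimension with conditional probability at least $\pi $. Put $\xi _{j}=2^{\dim V-\dim W_{j}}$ if $W_{j}\neq V$, and $\xi _{j}=0$ otherwise. Then $\xi _{0}\leq 2^{n}$ and $\mathbb{E}\,\xi _{j+1}\leq (1-\pi /2)\,\mathbb{E}\,\xi _{j}$, whence
\begin{equation*}
\Pr (W_{M}\neq V)\leq \mathbb{E}\,\xi _{M}\leq 2^{n}e^{-\pi M/2}\leq 2^{n}e^{-2n}.
\end{equation*}
There are at most $3^{n}$ pairs $(K,S)$. So, with probability at least $1-(6/e^{2})^{n}$, we have $W_{M}=V$ for all of them.

Suppose that this happens, that $c$ and $c^{\prime }$ agree on $R_{1},\ldots ,R_{M}$, and that $o^{\prime }\notin Core(N,c)$. Take $K$, $S$ from Proposition \ref{key}. By (\ref{linear}), the vector $(\delta _{i}(S))_{i\in N}$ is orthogonal to $W_{M}$ but not to $V$, which is impossible. Hence the family is decisive.

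By (\ref{pi}), a decisive family of the announced size exists. The procedure queries its members, chooses any situation in $\Upsilon _{T}$ with player set $N$ that reproduces the answers, and returns the Owen point of that situation. Such a situation exists, because the true one qualifies.
\end{proof}

\begin{remark}
At least $n$ queries are necessary, even for $T=1$. Take production costs equal to $1$ and a demand vector drawn uniformly from $\{0,\ldots ,B\}^{n}$. This vector is the only core-allocation. With its random choices fixed, a procedure making $Q$ queries has at most $(nB+1)^{Q}$ outputs on these games. It thus succeeds with probability at most $(nB+1)^{Q}/(B+1)^{n}$, which tends to $0$ as $B\rightarrow \infty $ if $Q<n$.
\end{remark}

We now prove that the superexponential dependence on $T$ cannot be avoided. With Proposition \ref{construction} available, we can follow the usual scheme of hiding a random set (Yao 1977; see also Mirrokni et al.\ 2008 and Filmus et al.\ 2021). The binomial coefficient arises as in the set-pair inequality of Bollob\'{a}s (1965).

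\begin{theorem}
\label{lower}Let $m$, $L$, $k$ be positive integers, and let
\begin{equation*}
T\geq 2m+4L+k+3,\qquad n\geq k+6L(m+1)^{L+1}.
\end{equation*}
Every procedure for $(n,T)$ that finds a core-allocation needs at least $\frac{1}{2}\binom{mL+k}{k}$ queries.
\end{theorem}

\begin{proof}
The hypothesis on $n$ gives $n-2\geq k+6CmL$. By Proposition \ref{construction}, $c_{0}$ and all the games $c_{X,Y}$ are admissible inputs. Draw $(X,Y)$ uniformly among the pairs of disjoint sets of ordinary players with $|X|=k$ and $|Y|=mL$.

Fix the random choices of a procedure that makes at most $Q$ queries, and run it on $c_{0}$. Its queries and its output $x$ do not depend on $(X,Y)$. Let $S$ be one of these queries. If $c_{X,Y}(S)\neq c_{0}(S)$, then $X=S\cap (X\cup Y)$. Given $X\cup Y$, the set $X$ is a uniform $k$-subset of it, so this event has probability at most $1/\binom{mL+k}{k}$.

If no such event occurs, the procedure also returns $x$ on $c_{X,Y}$. This answer can be correct only if (\ref{forced}) holds. For a fixed $x\geq 0$ with $x_{N}=C$, Markov's inequality gives
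\begin{equation*}
\Pr (x_{Y}\geq 1)\leq \mathbb{E}\,x_{Y}\leq \frac{CmL}{n-2}\leq \frac{1}{6}.
\end{equation*}
Averaging over the random choices of the procedure, we obtain
\begin{equation*}
\frac{2}{3}\leq Q\Big/\binom{mL+k}{k}+\frac{1}{6},
\end{equation*}
as required.
\end{proof}

\begin{corollary}
\label{main}There is $n_{0}(T)=2^{O(T/\log T)}$ such that, for $n\geq n_{0}(T)$, finding a core-allocation needs $T^{(1-o(1))T}$ queries as $T\rightarrow \infty $. In particular, fix $a\geq 1$, and let $f(T)$ be the least number such that $f(T)\,n^{a}$ queries suffice for every $n$. Then
\begin{equation*}
T^{(1-o(1))T}\leq f(T)\leq T^{(2+o(1))T}.
\end{equation*}
\end{corollary}

\begin{proof}
For large $T$ take $m=L=\lfloor T/\ln ^{2}T\rfloor $ and $k=T-6m-3=(1-o(1))T$. Then $n_{0}(T)=k+6L(m+1)^{L+1}=2^{O(T/\log T)}$, and
\begin{equation*}
\binom{mL+k}{k}\geq \Big(\frac{m^{2}}{T}\Big)^{k}=T^{(1-o(1))T}.
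\end{equation*}
Theorem \ref{lower} gives the first claim, and dividing by $n_{0}(T)^{a}=2^{o(T)}$ gives the lower bound on $f(T)$. The upper bound is Theorem \ref{upper}.
\end{proof}

\begin{remark}
Suppose that the coalitions cannot be chosen, but are drawn independently and uniformly, as in the impossibility result of Balkanski et al.\ (2017). The best coefficient then becomes $2^{\Theta (T^{2})}$. For the upper bound, apply Theorem \ref{upper} with $q=1/2$, so that $\pi =2^{-4T^{2}-1}$. The union of six independent families is decisive with probability above $2/3$, and so $O(2^{4T^{2}}n)$ samples suffice. For the lower bound, take $L=\lfloor (T-4)/8\rfloor $, $m=2L$ and $k=1$. A uniform coalition distinguishes $c_{X,Y}$ from $c_{0}$ with probability at most $2^{-mL-1}$. The proof of Theorem \ref{lower} therefore shows that $2^{mL}=2^{\Omega (T^{2})}$ samples are needed for $n=1+6L(m+1)^{L+1}=2^{O(T\log T)}$.
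\end{remark}

One may suspect that the procedure of Theorem \ref{upper} works because it learns the game, or that any core-allocation of the fitted game would serve as well as the Owen point. The next example refutes both.

\begin{example}
\label{grid}Let $k,\ell \geq 1$ and $n\geq k\ell +2$. Label $k\ell $ players other than $1$ and $2$ by the pairs $(j,v)$ with $1\leq j\leq k$ and $1\leq v\leq \ell $. Put $v_{j}(i)=v$ if $i=(j,v)$, and $v_{j}(i)=0$ for every other player. For $S\neq \varnothing $, let $v(S)$ be the vector with coordinates $v_{j}(S)=\max_{i\in S}v_{j}(i)$.

Consider a situation with $2k+2$ periods, in which unspecified costs are again prohibitive. Production costs $1$ in period $1$ and is free in period $2k+1$. For $j\leq k$, let $h_{j}^{i}=2(\ell -v_{j}(i))$. Player $1$ demands one unit in period $k+1$. In period $2k+2$ player $(j,v)$ demands $2v$, and production costs $0$ for player $2$ and $1$ for the rest. The game is
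\begin{equation*}
c(S)=\mathbf{1}(1\in S)\Big(1+2k\ell -2\sum_{j=1}^{k}v_{j}(S)\Big)+\mathbf{1}(2\notin S)\sum_{(j,v)\in S}2v.
\end{equation*}
The vector $x=(1+2k\ell ,-2k\ell ,0,\ldots ,0)$ is in its core. Indeed, $c(N)=1$; if $1\notin S$, then $x_{S}\leq 0$; if $1,2\in S$, then $c(S)\geq 1$; and if $1\in S$ and $2\notin S$, then $c(S)\geq 1+2k\ell $.

Now take $w\in \{0,\ldots ,\ell \}^{k}$ with $w\neq (\ell ,\ldots ,\ell )$, and modify the situation by setting
\begin{equation*}
b_{k+j}^{i}=2(\ell -v_{j}(i))+\mathbf{1}(v_{j}(i)\neq w_{j}),\qquad j=1,\ldots ,k.
\end{equation*}
This cost decreases as $v_{j}(i)$ grows. Hence the cost of serving player $1$ from period $2k+1$, minus the cost of serving it from period $1$, is $|\{j:v_{j}(S)\neq w_{j}\}|-1$. The new game is
\begin{equation*}
c^{w}(S)=c(S)-\mathbf{1}(1\in S,\ v(S)=w).
\end{equation*}
The coalition $\{1\}\cup \{(j,w_{j}):w_{j}\neq 0\}$ now has cost $2k\ell $, so $x\notin Core(N,c^{w})$.
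\end{example}

For $k=1$, $w=0$ and $n=\ell +2$, these two four-period games differ only on $\{1\}$ and $\{1,2\}$. So Theorem \ref{top} has no analogue for arbitrary core-allocations. The example also gives our last result.

\begin{theorem}
\label{test}Fix $T\geq 4$. Identifying the game, and deciding whether a given vector is in its core, each need $\Omega (n^{\lfloor T/2\rfloor -1})$ queries. Both can be done with $O(n^{2T+1})$ queries.
\end{theorem}

\begin{proof}
Take $k=\lfloor T/2\rfloor -1$ and $\ell =\lfloor (n-2)/k\rfloor $ in Example \ref{grid}. A correct test accepts $x$ with probability at least $2/3$ on $c$, and at most $1/3$ on each $c^{w}$. Hence, for each $w$, its run on $c$ queries a coalition with $v(S)=w$ with probability at least $1/3$. A query serves only one $w$, so at least $((\ell +1)^{k}-1)/3=\Omega (n^{k})$ queries are needed. A procedure that identifies the game also yields such a test.

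Conversely, suppose that two games arising from $\Upsilon _{T}$ agree on all coalitions of size at most $2T+1$. Given $S\neq \varnothing $, take $K$ as in (\ref{linear}). The games agree on $K$ and on each $K\cup \{i\}$ with $i\in S\setminus K$, and so by (\ref{linear}) they agree on $S$. Thus these coalitions determine the game.
\end{proof}

\section{Concluding Remarks}

We have measured in two ways the information that a core-allocation of a PI-game requires. The least radius of a local rule that selects from the core is $\Theta (T^{2})$, and the best coefficient in a query bound that is polynomial in $n$ is $2^{\Theta (T\log T)}$. Both orders are attained by the Owen point of a fitted situation. The upper bounds use only (\ref{game}), (\ref{mono}) and Proposition \ref{basis}. They therefore hold unchanged when the prices are distances from a source in any directed network with $T$ further nodes, each arc having the lowest non-negative cost available in the coalition.

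Several questions remain open. We have not determined the leading constants, which lie between $1/32$ and $4$ for the radius, and between $1$ and $2$ in the exponent of Corollary \ref{main}. The lower bound of that corollary concerns the exact core and uses a number of players that is superpolynomial in $T$, so fewer queries might suffice for approximate stability or for smaller populations. Finally, we make no claim about the time needed to fit a situation to the observed costs.

\section*{References}

\refitem Balcan MF, Procaccia AD, Zick Y (2015) Learning cooperative games. Proc.\ IJCAI 2015; arXiv:1505.00039

\refitem Balkanski E, Syed U, Vassilvitskii S (2017) Statistical cost sharing. Advances in Neural Information Processing Systems 30; arXiv:1703.03111

\refitem Bei X, Chen N, Zhang S (2013) On the complexity of trial and error. Proc.\ STOC 2013; arXiv:1205.1183

\refitem Bollob\'{a}s B (1965) On generalized graphs. Acta Math Acad Sci Hungar 16:447--452

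\refitem Clarkson KL (1995) Las Vegas algorithms for linear and integer programming when the dimension is small. J ACM 42:488--499

\refitem Filmus Y, Kawase Y, Kobayashi Y, Yamaguchi Y (2021) Tight approximation for unconstrained XOS maximization. Math Oper Res 46; arXiv:1811.09045

\refitem Frankl P (1982) An extremal problem for two families of sets. European J Combin 3:125--127

\refitem Gellekom JRG, Potters JAM, Reijnierse JH, Engel MC, Tijs SH (2000) Characterization of the Owen set of linear production processes. Games Econ Behav 32:139--156

\refitem Guardiola LA, Meca A, Puerto J (2008) Production-inventory games and PMAS-games: characterizations of the Owen point. Math Social Sci 56:96--108. Statements are numbered as in the arXiv version of February 2024

\refitem Guardiola LA, Meca A, Puerto J (2009) Production-inventory games: a new class of totally balanced combinatorial optimization games. Games Econ Behav 65:205--219

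\refitem Guardiola LA, Meca A, Puerto J (2020) Quid Pro Quo allocations in production-inventory games. arXiv:2002.00953

\refitem Mirrokni V, Schapira M, Vondr\'{a}k J (2008) Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. Proc.\ ACM Conference on Electronic Commerce 2008

\refitem Owen G (1975) On the core of linear production games. Math Programming 9:358--370

\refitem Shapley LS (1971) Cores of convex games. Int J Game Theory 1:11--26

\refitem Sprumont Y (1990) Population monotonic allocation schemes for cooperative games with transferable utility. Games Econ Behav 2:378--394

\refitem Yao AC (1977) Probabilistic computations: toward a unified measure of complexity. Proc.\ FOCS 1977, 222--227

\end{document}
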